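# A Square-Root Exponent for the Two Hop-Constrained Paths Problem in Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given an undirected graph on $n$ nodes, edge costs, two nodes $s,t$ and a bound $L$, the two $L$-hop-constrained paths problem asks for a cheapest subgraph with two node- (or edge-) disjoint $st$-paths of at most $L$ edges each. Huygens and Mahjoub analyzed the case $L=4$ by exchanging subpaths and by partitioning the nodes according to distances. We ask how much enumeration these two tools can save when $L$ is arbitrary. For integer costs at most $W$, we solve both versions exactly in deterministic time $n^{O(\sqrt L\log^3(LW))}$. For polynomially bounded costs this is at most $2^{O(\sqrt n\log^4 n)}$, although the problem is NP-hard and the graph is unrestricted. The exponent $1/2$ cannot be lowered unless 3-SAT with $m$ clauses can be solved in time $2^{O(m^{1-\delta})}$ for some $\delta>0$.

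**Keywords:** survivable network; disjoint paths; hop-constraint; subexponential algorithm; separator

## 1. INTRODUCTION

A connection in a telecommunication network is commonly protected by a backup route that shares no equipment with the working route. Since each link adds delay, both routes should also have few links. Let $G=(N,E)$ be an undirected graph on $n$ nodes with edge costs $c$, let $s,t\in N$, and let $2\le L\le n$. An *$L$-$st$-path* is an $st$-path with at most $L$ edges. The *Two $L$-Hop-constrained Paths Problem* (THPP) asks for a minimum cost subgraph containing two $L$-$st$-paths. They must be internally node-disjoint in the *node* THPP and edge-disjoint in the *edge* THPP.

Huygens and Mahjoub [10] formulate both versions in the design variables for $L=4$. Their proofs exchange pieces of short paths, and then exhibit a partition of $N$ built by breadth first search from a few nodes. They point out that the case analysis becomes much harder for $L\ge5$. They also note that the case $L=4$ is polynomial by enumeration, and they stress the practical role of testing whether a given design is feasible.

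This suggests a quantitative question. Enumeration guesses all the roughly $2L$ nodes of a solution. How many nodes have to be guessed if exchange arguments and partitions by distance do the rest of the work?

We show that the answer is about $\sqrt L$, up to logarithmic factors. For integer costs at most $W$, where $W\ge2$, both versions of the THPP can be solved in time
$$n^{O(\sqrt L\,\log^3(LW))}.$$
In particular, feasibility can be tested in time $2^{O(\sqrt n\log^4n)}$. Square-root exponents are familiar for planar graphs. Here no assumption is made on the graph, and the planarity comes from the optimality of the solution. We also give a reduction showing that a smaller exponent would yield an algorithm for 3-SAT running in time $2^{O(m^{1-\delta})}$ on formulas with $m$ clauses, for some $\delta>0$.

The polytope of the edge THPP is described in [11] for $L=2,3$, and Botton et al. [3] give an extended formulation for all $L$. Without hop constraints, the problem is a minimum cost flow problem. When $L$ is part of the input, even feasibility is NP-complete; see Li et al. [13], Tragoudas and Varol [16], and, for two pairs of terminals, Eilam-Tzoreff [6].

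Golovach and Thilikos [9] test feasibility in time $2^{O(L)}|E|\log n$. Cai and Ye [4] find two edge-disjoint paths with bounds $L_1,L_2$ in time $O(2.01^{L_1+L_2}|E|\log n)$. For feasibility, our bound is asymptotically better than these whenever $L\ge(\log n)^{2+\delta}$ for a fixed $\delta>0$, while theirs are better for small $L$. We know of no earlier bound of the form $2^{O(n^{1-\delta})}$. Subexponential parameterized algorithms for undirected paths and cycles have recently been announced in [19]. We do not use that work, and our lower bound does not appeal to the Exponential Time Hypothesis.

Several of our tools come from elsewhere. Marx and Pilipczuk [14] guess separators of Voronoi diagrams in planar graphs. The closest work is the recent preprint [20] on disjoint paths of minimum *total* length. It decomposes an optimal solution along cuts that are specified, through Voronoi separation, by a number of marked nodes depending only on the number of paths. The nearest-node rule of our Section 3 is of the same kind. With individual hop bounds, however, the problem is NP-hard, and a different structural theorem is needed.

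Obtaining separators by playing low-congestion flows against planarity is an idea of Biswal et al. [2] and Matoušek [15]; see also Korhonen and Lokshtanov [12]. We also use the random clustering of Călinescu et al. [5], with the analysis of Fakcharoenphol et al. [7]. Our main new ingredients are a plane drawing attached to an optimal pair of hop-constrained paths (Lemma 2), the separator theorem that follows from it (Theorem 3), and a change of weights that accommodates the costs (Lemma 5).

A path may consist of a single node. For a function $w$ on the edges and a walk $R$, we write $w(R)$ for the sum of $w$ over the edges of $R$, with multiplicity. For a function $y$ on the nodes and a path $R$, we write $y(R)$ for the sum of $y$ over the nodes of $R$. The subgraph induced by $U$ is $G[U]$.

Until the end of Section 4 we mostly work with simple graphs, terminals $s_1,t_1,s_2,t_2$, and bounds $L_1,L_2\le L$. A *linkage* is a pair $(P,Q)$ of node-disjoint paths, where $P$ is an $s_1t_1$-path with at most $L_1$ edges and $Q$ is an $s_2t_2$-path with at most $L_2$ edges.

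Section 2 proves the separator theorem. Section 3 turns it into partitions with short descriptions, and Section 4 gives the algorithm. The lower bound is in Section 5. Sections 6 and 7 contain extensions and open questions.

## 2. THE STRUCTURE OF AN OPTIMAL LINKAGE

Throughout this section, $H$ is a graph with edge weights $w(e)\ge1$, and $(P,Q)$ is a linkage of minimum total weight in $H$. Write $P=(p_0,p_1,\dots)$ and $Q=(q_0,q_1,\dots)$, and let $V_0$ be the set of nodes of the two paths.

**Lemma 1.** *If a walk $R$ joins $p_i$ to $p_{i'}$ and avoids $Q$, then $|i-i'|\le w(R)$. The same holds with $P$ and $Q$ exchanged.*

**Proof.** Otherwise $R$ has fewer edges and smaller weight than the subpath of $P$ between $p_i$ and $p_{i'}$. Substituting $R$ for that subpath and removing cycles gives a lighter linkage. ∎

Consider a walk with both ends in $V_0$, and cut it at every visit to $V_0$. A piece with one end on $P$ and the other on $Q$ is a *rung*. We draw a rung with ends $p_i$ and $q_j$ as the point $(i,j)$ of the plane. A *tour* is a walk that has at least two rungs, and begins and ends with a rung. Its *curve* is the polygonal line through the points of its rungs, taken in order.

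A *move* of a tour is a subwalk consisting of two consecutive rungs and the part between them. This middle part either has both ends on $P$ and avoids $Q$, or has both ends on $Q$ and avoids $P$. We speak of a *$P$-move* or a *$Q$-move* accordingly.

Let $M$ be a move whose rungs are drawn at $(i,j)$ and $(i',j')$. Let $I(M)$ be the closed real interval with ends $i,i'$, and let $J(M)$ be the one with ends $j,j'$. We denote the length of an interval by $|\cdot|$ and the total weight of the two rungs by $\rho(M)$. Lemma 1 gives
$$
\begin{aligned}
|I(M)|+\rho(M)&\le w(M)\quad\text{for a $P$-move},\\
|J(M)|+\rho(M)&\le w(M)\quad\text{for a $Q$-move}.
\end{aligned}\tag{1}
$$

The *shadow* $S(M)$ consists of the nodes $p_h$ with $h$ within $2w(M)$ of $i$ or $i'$, and the nodes $q_h$ with $h$ within $2w(M)$ of $j$ or $j'$. Thus $|S(M)|\le4(4w(M)+1)\le20w(M)$. The shadow $S(T)$ of a tour is the union of the shadows of its moves. Each step of $T$ lies in at most two moves, so
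$$|S(T)|\le40\,w(T).\tag{2}$$

**Lemma 2.** *If each of two tours avoids the shadow of the other, then their curves are disjoint.*

**Proof.** Suppose that the segment drawn for a move $M$ of the first tour meets the segment drawn for a move $M'$ of the second. Put $I=I(M)$, $J=J(M)$, $I'=I(M')$ and $J'=J(M')$. Then $I$ meets $I'$ and $J$ meets $J'$. By symmetry we may assume that $M$ is a $P$-move.

**Claim 1.** *If one of these four intervals has length at most the weight of its move, then it lies in the interior of the corresponding interval of the other move.*

**Proof.** Suppose, for instance, that $|I|\le w(M)$. Every $p_h$ with $h\in I$ is in $S(M)$. Hence $I$ contains neither end of $I'$. Since $I$ meets $I'$, it lies in the interior of $I'$. □

By (1) and Claim 1, $I$ lies in the interior of $I'$. Then $I'$ does not lie in the interior of $I$, so $|I'|>w(M')$. By (1), $M'$ is a $Q$-move. The same reasoning now shows that $J'$ lies in the interior of $J$ and that $|J|>w(M)$. Using (1) again, we get
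$$|I'|>|J'|+\rho(M'),\qquad |J|>|I|+\rho(M).\tag{3}$$

**Claim 2.** *No rung of $M$ meets a rung of $M'$.*

**Proof.** A common end would be a node of $M'$ in $S(M)$. A common inner node would give a walk between the ends on $P$ of the two rungs. This walk avoids $Q$ and has weight at most $2\max\{w(M),w(M')\}$. By Lemma 1, one of these two ends would lie in the shadow of the other move. □

Let $P[I]$ denote the subpath of $P$ with indices in $I$, and similarly for the other intervals. Construct two walks as follows.

- Obtain $P^*$ from $P$ by replacing $P[I']$ with the two rungs of $M'$, joined by $Q[J']$.
- Obtain $Q^*$ from $Q$ by replacing $Q[J]$ with the two rungs of $M$, joined by $P[I]$.

These walks share no node of $V_0$, because $I$ and $J'$ lie in the interiors of $I'$ and $J$. By Claim 2 they share no other node. As all weights are at least 1, (3) shows that $P^*$ has fewer edges than $P$, and that $Q^*$ has fewer edges than $Q$.

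The edges of $P[I]$ and $Q[J']$ have only changed sides. Hence the total weight has decreased by at least
$$(|I'|-|I|)+(|J|-|J'|)-\rho(M)-\rho(M'),$$
which is positive by (3). Removing cycles gives a lighter linkage, a contradiction. ∎

We will use the following classical form of the nonplanarity of $K_{3,3}$ [17, 18]: *for every continuous map of $K_{3,3}$ into the plane, some two edges with no common endnode have intersecting images.*

Given $r\ge1$ and a nonnegative function $y$ on the nodes, call two nodes *near* if they are joined by a path $R$ with $w(R)\le r$ and $y(R)\le1$. The two nodes may coincide. One may think of $y$ as a fractional separator for the paths of weight at most $r$.

**Theorem 3.** *Let $r\ge1$, and let $\mu$ be a probability distribution on $V_0$. There is a function $y\ge0$, vanishing outside $V_0$ and with $y(V_0)\le60000\,r$, such that two nodes drawn independently from $\mu$ are near with probability at most $59/60$.*

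**Proof.** Suppose not, and put $K=30000\,r$. We measure sets of ordered pairs of nodes by $\mu\times\mu$. A *routing* selects a set of pairs $(u,v)\in V_0^2$ of measure at least $29/30$. To each selected pair it assigns a $uv$-path that has weight at most $r$ and contains a rung. The *load* of a node is the measure of the pairs whose path contains it.

**Claim.** *For every probability distribution $\pi$ on $V_0$, there is a routing whose $\pi$-average load is at most $1/K$.*

**Proof.** Take $y=K(\pi+\mu)$. By assumption, the near pairs have measure greater than $59/60$. For each near pair $(u,v)$, choose a path $R$ that witnesses this. Then $\pi(R)\le1/K$ and $\mu(v)\le1/K$.

If $R$ has no rung, it meets only one of $P$ and $Q$. By Lemma 1, $v$ is then one of at most $2r+1$ nodes determined by $u$. Such pairs have measure at most $(2r+1)/K<1/60$, and we discard them. The remaining paths form a routing. Its $\pi$-average load is at most $1/K$, because every path satisfies $\pi(R)\le1/K$. □

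There are finitely many routings. By the minimax theorem, there is a probability distribution on routings under which every node of $V_0$ has expected load at most $1/K$.

Draw six nodes $u_1,u_2,u_3,v_1,v_2,v_3$ from $\mu$. For each such node $x$, draw also a partner $x^*$ from $\mu$. For each of the six pairs $(x,x^*)$ and the nine pairs $(u_g,v_h)$, draw a new routing and take the path that it assigns to the pair. All draws are independent. Call the resulting paths $R_x$ and $R_{gh}$. Each of these fifteen paths is undefined with probability at most $1/30$, and contains any given node of $V_0$ with probability at most $1/K$.

The *home rung* of $x$ is the first rung of $R_x$. Define a tour $T_{gh}$ in three parts:

1. follow $R_{u_g}$ backwards, from the far end of the home rung of $u_g$ to $u_g$;
2. follow $R_{gh}$;
3. follow $R_{v_h}$ from $v_h$ to the far end of the home rung of $v_h$.

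If one of these paths is undefined, let the tour and its shadow be empty. We have $w(T_{gh})\le3r$, so $|S(T_{gh})|\le120r$ by (2).

If $g\ne g'$ and $h\ne h'$, then $T_{gh}$ and $T_{g'h'}$ are independent. Hence $T_{g'h'}$ meets $S(T_{gh})$ with probability at most $120r\cdot3/K$. There are 36 such ordered pairs of tours, and
$$\frac{15}{30}+36\cdot\frac{360r}{K}<1.$$
So there is an outcome in which all fifteen paths are defined and no such meeting occurs.

Label the nodes of $K_{3,3}$ by $u_1,u_2,u_3,v_1,v_2,v_3$. Map each node to the point of its home rung, and map the edge $u_gv_h$ onto the curve of $T_{gh}$. By Lemma 2, edges with no common endnode have disjoint images, which is impossible. ∎

## 3. PARTITIONS WITH SHORT DESCRIPTIONS

The function $y$ of Theorem 3 may be positive on the whole linkage, so it is too expensive to guess. We replace it by a partition determined by few nodes.

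Let $H$ be a graph with edge lengths $\ell(e)\ge1$. A *sketch* consists of two disjoint node sets $X$ and $Z$, together with a division of $Z$ into classes. It defines a partition of the nodes of $H$ into *parts*:

- Every node of $X$ forms a part by itself.
- Every other node joins the class of a closest node of $Z$ in $H-X$, with ties broken by a fixed order.
- The nodes of $H-X$ that cannot reach $Z$ form one further part.

This partition is found by shortest path computations. In the next lemma, nearness is defined with $\ell$ in place of $w$.

**Lemma 4.** *Let $\mathcal F$ be a nonempty family of paths in $H$, of total length at most $\Lambda$, where $\Lambda\ge2$. Suppose that every node lies on at most two of them, and let $V_1$ be the set of their nodes. Let $r\ge1$, and let $y\ge0$ vanish outside $V_1$. Put*
$$\kappa=y(V_1)+\Lambda/r,\qquad \beta=16(1+\ln|V_1|).$$
*Then there is a sketch with $|X|=O(\beta\kappa)$ and $|Z|=O(|\mathcal F|+\beta\kappa\log\Lambda)$ such that*

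*(i) every edge of a path of $\mathcal F$ that joins different parts has an end in $X$;*

*(ii) any two nodes of $V_1\setminus X$ in the same part, distinct or not, are near.*

**Proof.** Give each edge $uv$ the modified length $\ell(uv)/r+(y(u)+y(v))/2$, and let $d$ be the resulting distance. Let $B(x,\rho)=\{v\in V_1:d(x,v)\le\rho\}$.

Following [5, 7], choose $\theta$ uniformly in $[1/8,1/4]$ and, independently, a uniformly random order of $V_1$. Assign each node of $V_1$ to the first node in this order that is within $d$-distance $\theta$ of it. This divides $V_1$ into *clusters* of $d$-diameter at most $1/2$. A ball is *cut* if it meets more than one cluster.

**Claim 1.** *For $x\in V_1$, the ball $B(x,\rho)$ is cut with probability at most $\beta\rho$.*

**Proof.** List $V_1$ as $z_1,z_2,\dots$ by nondecreasing distance $a_g$ from $z_g$ to the ball. Let $z_g$ be the first node in the random order with $a_g\le\theta$. It precedes $z_1,\dots,z_{g-1}$, and it receives the whole ball unless $\theta<a_g+2\rho$. The probability is therefore at most $\sum_g16\rho/g\le\beta\rho$. □

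For $v\in V_1$, let $\lambda_v$ be the total length of the edges of $\mathcal F$ at $v$, and put $\rho_v=2y(v)+2\lambda_v/r$. Let $X$ consist of the nodes $v\in V_1$ such that $y(v)>1$ or $B(v,\rho_v)$ is cut. By Claim 1, the expectation of $|X|$ is at most $5\beta\kappa$.

Orient each path $F\in\mathcal F$. The *position* of a node on $F$ is the $\ell$-length of the initial segment ending at it. For integers $0\le h\le\log_2\Lambda$ and $g\ge1$, the nodes of $F$ with positions in $[g2^h,(g+1)2^h)$ form a *window of scale $h$*, provided there is at least one. There are at most $\Lambda/2^h$ windows of scale $h$ in all.

*Mark* the first node $z$ of a window $Y$ of scale $h$ if the ball $B(z,\,y(Y)+5\cdot2^h/r)$ is cut. The expected number of marks at each scale is at most
$$\beta\,(2y(V_1)+5\Lambda/r)\le5\beta\kappa.$$
By Markov's inequality, we can fix an outcome in which $|X|$ and the total number of marks are both at most three times these bounds on their expectations.

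Let $Z$ consist of the following nodes, except for those in $X$: the first nodes of the paths of $\mathcal F$, the marked nodes, and the successors on these paths of the nodes of $X$. Two nodes of $Z$ are in the same class if they are in the same cluster. The sizes of $X$ and $Z$ are as stated.

**Claim 2.** *Let $u,u'\in V_1\setminus X$ lie in different clusters. Suppose that they are joined by a path of $\ell$-length $\lambda$ with no inner node in $V_1$. Then $d(u,u')<2\lambda/r$, and some node of $Z$ is at $\ell$-distance less than $\lambda$ from $u$ in $H-X$.*

**Proof.** The balls $B(u,\rho_u)$ and $B(u',\rho_{u'})$ are not cut, so $d(u,u')>2\max\{y(u),y(u')\}$. Consequently,
$$d(u,u')\le\frac\lambda r+\frac{y(u)+y(u')}2<\frac\lambda r+\frac{d(u,u')}2,$$
which proves the first assertion.

Choose $h\ge0$ with $2^h\le\lambda<2^{h+1}$, and choose $F\in\mathcal F$ containing $u$. If the position of $u$ is less than $2^h$, let $z$ be the first node of $F$. Otherwise $u$ belongs to a window $Y$ of scale $h$, and we let $z$ be the first node of $Y$. In this second case,
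$$d(z,u)\le y(Y)+2^h/r,\qquad d(u,u')<4\cdot2^h/r.$$
The ball tested for $Y$ thus contains both $u$ and $u'$, and $z$ is marked.

In both cases the subpath of $F$ from $z$ to $u$ has length less than $2^h\le\lambda$. If it avoids $X$, then $z\in Z$ is the required node. If not, take the successor of its last node in $X$. □

**Claim 3.** *Every $v\in V_1\setminus X$ joins the class of its own cluster.*

**Proof.** Walking backwards from $v$ along a path of $\mathcal F$, we reach $Z$ without meeting $X$. So $v$ is assigned to some $z\in Z$. Let $R$ be a shortest $vz$-path in $H-X$. If $z$ is not in the cluster of $v$, then two consecutive visits $u,u'$ of $R$ to $V_1$ lie in different clusters. By Claim 2, some node of $Z$ is at a distance from $u$ smaller than the length of $R$ between $u$ and $u'$. That node is closer to $v$ than $z$ is, a contradiction. □

Thus two nodes of $V_1\setminus X$ are in the same part if and only if they are in the same cluster. If an edge $uu'$ violated (i), Claim 2 would give $d(u,u')<2\ell(uu')/r\le\rho_u$. Then $B(u,\rho_u)$ would be cut, although $u\notin X$.

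For (ii), two distinct nodes of a cluster are joined by a path $R$ of modified length at most $1/2$. This path satisfies $\ell(R)\le r/2$ and $y(R)\le1$. Finally, a node outside $X$ is near to itself, since its $y$-value is at most 1. ∎

We now combine Theorem 3 and Lemma 4. Applying them directly with the costs as weights would introduce a factor polynomial in $W$. We avoid this by applying Theorem 3 to an auxiliary linkage that retains much of the relevant cost.

Let $G$ be a simple graph with positive costs $c$. For $\Gamma>0$, put
$$\ell_\Gamma(e)=1+\frac{8L\,c(e)}{\Gamma},\qquad\text{and let}\quad\alpha=\frac{479}{480}.$$

**Lemma 5.** *There is an absolute constant $C$ with the following property. Let $(P,Q)$ be a minimum cost linkage in $G$, and let $U\subseteq N$. Suppose that $P$ and $Q$ have altogether $k$ maximal subpaths in $G[U]$, and let $A$ be the set of edges of these subpaths. Let $\Gamma>0$ satisfy $c(A)\le\Gamma$. Then $G[U]$, with lengths $\ell_\Gamma$, has a sketch such that*

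*(a) $|X|+|Z|\le C(k+\sqrt L\log^2L)$;*

*(b) at most $C\sqrt L\log L$ edges of $A$ join different parts;*

*(c) the edges of $A$ inside any one part have total cost at most $\alpha\Gamma$.*

**Proof.** If $c(A)\le\Gamma/2$, take $X=Z=\emptyset$. So assume that $c(A)>\Gamma/2$.

Let $H$ be the union of $G[U]$, $P$ and $Q$. Put $w(e)=1$ on the edges of $P\cup Q$, and $w(e)=\ell_\Gamma(e)$ on the other edges of $H$. Let $(P',Q')$ be a linkage of minimum $w$-weight in $H$. Its weight is at most that of $(P,Q)$, hence at most $2L$.

Let $E^+$ be the set of edges of $P'\cup Q'$ not in $P\cup Q$. Let $E^-$ be the set of edges of $P\cup Q$ not in $P'\cup Q'$. We have $\ell_\Gamma(E^+)=w(E^+)\le2L$, so $c(E^+)\le\Gamma/4$. Since $(P,Q)$ has minimum cost, $c(E^-)\le c(E^+)$. Therefore the set $A'=A\setminus E^-$ satisfies
$$c(A')\ge\Gamma/4.\tag{4}$$

Designate one end of each edge of $A'$. Let $\mu$ be the distribution of the designated end of an edge of $A'$ chosen with probability proportional to its cost. Apply Theorem 3 to $H$, $w$, $(P',Q')$ and $\mu$, with $r=\sqrt L$. It gives a function $y$ of total value $O(\sqrt L)$.

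Let $\mathcal F$ consist of the maximal subpaths of $P$, $Q$, $P'$ and $Q'$ in $G[U]$. Every node lies on at most two of them, and together they have at most $4L+4$ nodes. Their total length is at most
$$2\ell_\Gamma(A)+\ell_\Gamma(E^+)\le2(2L+8L)+2L=22L.$$
The edges of $H$ with exactly one end in $U$ belong to $P\cup Q$, so there are at most $2k$ of them. Every subpath of $P'$ or $Q'$ in $\mathcal F$ starts at $s_1$, at $s_2$, or just after such an edge. Hence $|\mathcal F|\le3k+2$.

Apply Lemma 4 to $G[U]$, $\ell_\Gamma$, $\mathcal F$, $r$ and the restriction of $y$ to $U$. Here $\kappa=O(\sqrt L)$ and $\beta=O(\log L)$, which gives (a). By (i), at most $2|X|$ edges of $A$ join different parts, which gives (b).

A part formed by a node of $X$ contains no edge. Let $U'$ be any other part. By (ii), and because $w\le\ell_\Gamma$, any two nodes of $U'$ in the support of $\mu$ are near in $H$. Thus $\mu(U')^2\le59/60$, and so $\mu(U')\le119/120$. The edges of $A'$ whose designated end is outside $U'$ therefore cost at least $c(A')/120$. By (4), this is at least $\Gamma/480$, and (c) follows. ∎

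## 4. THE ALGORITHM

**Theorem 6.** *Let $G$ be a simple undirected graph with at most $n$ nodes and integer costs in $[0,W]$, where $W\ge2$ and $2\le L\le n$. A minimum cost linkage can be found, or shown not to exist, in deterministic time $n^{O(\sqrt L\log^3(LW))}$ and polynomial space.*

**Proof.** Replace $c(e)$ by $(2L+1)c(e)+1$. A linkage has at most $2L$ edges, so an optimal linkage for the new costs is also optimal for the old ones. All costs are now positive integers. Let $\Gamma_0$ be $2L$ times the largest of them.

A *request* in $U\subseteq N$ is a triple $(x,x',h)$, where $x,x'\in U$ and $h\ge0$ is an integer. A *realization* of a list of requests is a family of pairwise node-disjoint paths in $G[U]$, containing for each request an $xx'$-path with exactly $h$ edges. To *split* $(x,x',h)$ at an oriented edge $zz'$ of $G[U]$ is to replace it by $(x,z,g)$ and $(z',x',h-g-1)$, for some $0\le g<h$.

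The following recursive procedure takes a set $U$, a list $\mathcal R$ of requests in $U$, and a number $\Gamma$.

**Procedure** $\mathrm{Solve}(U,\mathcal R,\Gamma)$.

1. If $\Gamma<1$, check whether all requests have the form $(x,x,0)$, with distinct nodes $x$. If so, return these one-node paths. Otherwise, fail.
2. If $\Gamma\ge1$, enumerate all sketches of $G[U]$, with lengths $\ell_\Gamma$, that satisfy $|X|+|Z|\le C(|\mathcal R|+\sqrt L\log^2L)$. For each sketch, enumerate all sequences of at most $C\sqrt L\log L$ splits after which every request has its two nodes in the same part.
3. For each such choice, call $\mathrm{Solve}(U',\mathcal R',\alpha\Gamma)$ for every part $U'$ whose list $\mathcal R'$ of requests is nonempty. If all these calls succeed, join the returned paths through the edges used in the splits.
4. Return the cheapest family obtained, or fail if there is none.

Different parts are disjoint. By induction, any family that is returned is a realization of $\mathcal R$.

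Fix a minimum cost linkage $(P,Q)$, if one exists. Call $(U,\mathcal R,\Gamma)$ *faithful* if $\mathcal R$ lists the ends and numbers of edges of the maximal subpaths of $P$ and $Q$ in $G[U]$, and if the edge set $A$ of these subpaths has cost at most $\Gamma$.

**Claim.** *On a faithful input, the procedure returns a realization of cost at most $c(A)$.*

**Proof.** We use induction on the remaining depth of the recursion. If $\Gamma<1$, then $A$ is empty and Step 1 succeeds. Otherwise, Step 2 tries the sketch of Lemma 5, together with the splits at exactly those edges of $A$ that join different parts. By (c), all the resulting calls are faithful. Adding the costs of their answers and of the split edges gives at most $c(A)$. □

We run $\mathrm{Solve}(N,\{(s_1,t_1,h_1),(s_2,t_2,h_2)\},\Gamma_0)$ for all $h_1\le L_1$ and $h_2\le L_2$, and keep the cheapest answer. Every answer is a linkage. If a linkage exists, one of these calls is faithful, so the result is optimal.

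The depth of the recursion is at most some $D=\Theta(\log(LW))$. Each level adds $O(\sqrt L\log L)$ requests to a list. Hence every sketch considered has $O(D\sqrt L\log L)$ nodes, and a call considers $n^{O(D\sqrt L\log L)}$ sketches.

Each split decreases the sum of the third entries of the requests by one, so no list has more than $2L+2$ requests. There are thus $n^{O(1)}$ possibilities for each split, and each choice in Step 2 causes at most $2L+2$ calls. The total number of calls is
$$n^{O(D^2\sqrt L\log L)}\le n^{O(\sqrt L\log^3(LW))}.$$
All numbers have $O(D)$ bits. The choices can be generated one at a time, so polynomial space suffices. ∎

**Theorem 7.** *For undirected graphs and integer costs at most $W$, where $W\ge2$, the node THPP and the edge THPP can be solved in deterministic time $n^{O(\sqrt L\log^3(LW))}$, apart from preprocessing that is polynomial in the input size. If $W=n^{O(1)}$, this bound is at most $2^{O(\sqrt n\log^4n)}$.*

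**Proof.** Edges of negative cost belong to every optimal subgraph, so we may include them and reset their costs to zero. It then suffices to find a cheapest pair of disjoint $L$-$st$-paths. Among parallel edges, we keep only the two cheapest. For $L\le3$ we use enumeration, so assume that $L\ge4$.

CASE 1. *The node THPP.* If one of the paths is a single edge $st$, the other is a cheapest $L$-$st$-path avoiding that edge, and is found by the Bellman–Ford algorithm. For the remaining solutions, enumerate the first edges $ss_1,ss_2$ and the last edges $t_1t,t_2t$. Delete $s$ and $t$, keep only the cheapest of any parallel edges, and apply Theorem 6 with $L_1=L_2=L-2$.

CASE 2. *The edge THPP.* Enumerate the first and last edges of both paths. Take them as terminals in the line graph of $G$, which has at most $n^2$ nodes, and put $L_1=L_2=L-1$. Give the edge $ef$ of the line graph the cost $c(e)+c(f)$. A path $(e_1,\dots,e_h)$ of the line graph then costs
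$$2\sum_{i=1}^hc(e_i)-c(e_1)-c(e_h),$$
where the last two terms are fixed by the choice of terminals.

Two edge-disjoint $L$-$st$-paths with the chosen first and last edges give a linkage. Conversely, a linkage gives two disjoint connected sets of at most $L$ edges, each covering $s$ and $t$. Each of these sets contains an $L$-$st$-path of no greater cost. So Theorem 6 applies.

In both cases we keep the best solution over all choices. The last assertion follows from $L\le n$. ∎

## 5. THE EXPONENT 1/2

The next reduction follows the familiar pattern in which one path chooses a truth assignment and the other checks the clauses; compare [6, 13]. What matters here is its size.

**Theorem 8.** *From a 3-SAT formula with $m$ clauses one can construct, in polynomial time, an undirected graph with $O(m^2)$ nodes and a bound $L=O(m^2)$ such that the following are equivalent: the formula is satisfiable; the graph has two node-disjoint $L$-$st$-paths; the graph has two edge-disjoint $L$-$st$-paths.*

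*Consequently, for fixed $0<\varepsilon<1/2$, a feasibility test for either version running in time $n^{O(L^{1/2-\varepsilon})}$ or $2^{O(n^{1/2-\varepsilon})}$ would solve 3-SAT in time $2^{O(m^{1-\varepsilon})}$.*

**Proof.** After eliminating pure literals and trivial cases, we may assume that both literals of every variable occur. Number the occurrences of literals $1,\dots,k$, where $k\le3m$, so that the occurrences of each literal are consecutive. For each occurrence $o$, create three nodes $a_o,b_o,z_o$.

Build a directed chain of diamonds from $s_1$ to $t_1$. Each diamond consists of two internally disjoint directed paths, its *branches*, between consecutive *junction* nodes.

- Each variable has a diamond with one branch for each of its two literals. The inner nodes of this branch are the nodes $a_o$ of the occurrences of the literal, in increasing order.
- Each occurrence $o$ has a diamond whose branches have the single inner nodes $b_o$ and $z_o$.

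Replace every node $v$ by an edge $v^-v^+$, attaching the entering arcs to $v^-$ and the leaving arcs to $v^+$. Then forget the orientations. Call this graph $G_1$, and let $L_1=O(m)$ be its number of edges.

Define *stages* $B_1,\dots,B_q$, where $q=k+m$. The first $k$ stages are $B_o=\{a_o,b_o\}$. Then, for each clause, there is a stage consisting of the nodes $z_o$ of its occurrences. Add nodes $u_0,\dots,u_q$. For every $g$ and every $v\in B_g$, join $u_{g-1}$ to $v^-$, and $v^+$ to $u_g$, by new *long paths* with $L_1+1$ edges each. Put $L_2=q(2L_1+3)$.

Finally, add $s$ and $t$. Join $s$ to $s_1^-$ by a new path with $L_2+2$ edges, and join $u_q$ to $t$ by a new path with $L_1+2$ edges. Add the edges $su_0$ and $t_1^+t$, and set $L=L_1+L_2+3$. The size bounds are immediate.

Suppose that the formula has a satisfying assignment. The first path crosses $G_1$ using the branches of the false literals. In the diamond of an occurrence $o$, it uses $z_o$ if the literal is false and $b_o$ if it is true. The second path visits $u_0,\dots,u_q$. In stage $B_o$, it uses $b_o$ if the literal is false and $a_o$ if it is true. In a clause stage, it uses the node $z_o$ of a true literal. These are two node-disjoint $L$-$st$-paths, and they are also edge-disjoint.

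Conversely, consider two edge-disjoint $L$-$st$-paths. Both $s$ and $t$ have degree two. The path that leaves $s$ toward $s_1^-$ cannot reach $t$ from $u_q$, since $(L_2+2)+(L_1+2)>L$. It therefore contains an $s_1^-t_1^+$-path $P$ with at most $L_1$ edges. This path contains no long path, so it lies in $G_1$. It passes through all junctions and uses one branch of every diamond.

The other path contains a $u_0u_q$-path $Q$. All nodes of $G_1$ have degree at most three in the whole graph, so $Q$ avoids the nodes of $P$.

Give $u_g$ the level $2g$, and give $v^-$ and $v^+$ the level $2g-1$ when $v\in B_g$. A long path changes the level by one. An edge of $G_1$ available to $Q$ either keeps the level, or has the form $a_o^+a_{o+1}^-$ and joins consecutive odd levels. Hence $Q$ visits every odd level, and so every stage has a node that $P$ does not use.

Declare a literal false if $P$ uses its branch, and true otherwise. Every clause has an occurrence $o$ for which $P$ does not use $z_o$. Then $P$ uses $b_o$, and because of stage $B_o$ it does not use $a_o$. So the literal of $o$ is true, and the formula is satisfied.

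Either of the stated running times would be at most $2^{O(m^{1-2\varepsilon}\log m)}$ on these graphs, which proves the last assertion. ∎

## 6. EXTENSIONS

The dependence on the size of the costs can be traded for a small error in the objective. The hop bound is still met exactly.

**Theorem 9.** *For undirected graphs, nonnegative rational costs and $0<\varepsilon\le1$, a solution of the node or edge THPP of cost at most $1+\varepsilon$ times the optimum can be found in time $n^{O(\sqrt L\log^3(L/\varepsilon))}$ times a polynomial in the input size, whenever a solution exists.*

**Proof.** Some optimal solution has at most $2L$ edges. Enumerate the largest cost $c^*$ of an edge in it, and delete all costlier edges. If $c^*=0$, only feasibility has to be tested. Otherwise, round every cost up to a multiple of $\varepsilon c^*/(2L)$. After scaling, the costs are integers at most $\lceil2L/\varepsilon\rceil$, and Theorem 7 applies. Rounding increases the cost of the optimal solution by at most $\varepsilon c^*$, which is at most $\varepsilon$ times the optimum. ∎

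Theorem 7 also gives a counterpart, for arbitrary $L$, of the test for integer points in [10, Theorem 4]. If $F\subseteq E$ is infeasible, then the inequality
$$x(E\setminus F)\ge1\tag{5}$$
is valid for the THPP, and these inequalities clearly formulate the problem over the $0$–$1$ vectors. Given such a vector, we can test its support in time $n^{O(\sqrt L\log^3L)}$. If the support is infeasible, at most $|E|$ further tests enlarge it to a maximal infeasible set $F$. This yields a violated inequality (5) with minimal support.

The restriction to undirected graphs is essential, because the exchange in Lemma 2 may traverse a subpath backwards. The reduction of Fortune et al. [8] from 3-SAT to two disjoint directed paths has linear size, as noted in [1]. Attaching $s$ and $t$ as in Section 5 preserves linear size. A directed version of Theorem 7 would therefore solve 3-SAT in time $2^{O(\sqrt m\log^4m)}$.

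## 7. CONCLUDING REMARKS

We have shown that, in undirected graphs with polynomially bounded integer costs, the THPP can be solved in time $2^{O(\sqrt n\log^4n)}$. The reason is that two short walks that avoid each other's shadows cannot cross in the plane drawing defined by an optimal pair of paths. Our constants are large, and we make no claim of practical efficiency.

Three questions remain open. The first is whether the dependence on $W$ in the exponent can be removed for the exact problem. The second is whether a running time of the form $2^{\sqrt L\,(\log L)^{O(1)}}n^{O(1)}$ is possible, which Theorem 8 does not exclude. The third concerns three or more paths. Section 3 makes little use of the number of paths, but the drawing of Section 2 has one coordinate for each path, and we do not know what should replace the $K_{3,3}$ argument in higher dimension.
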